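# Preview without State Augmentation: An Approximation Scheme for Convex Safety Control in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety control of switched affine systems with compact convex constraints, in which the mode sequence is the only uncertainty and the controller sees the next $p$ modes. The standard method stores the preview in the state, at a cost exponential in $p$. We show that when modes are announced a fixed number of blocks ahead, all the maximal invariant sets of a feasible problem are encoded exactly by one homogeneous function per node of the switching graph. The dimension of its domain does not depend on the block length. For polytopic systems of fixed dimension and fixed $\eta>0$, this yields a linear program of size polynomial in the system description and in $1/\epsilon$, uniformly in $p$. It finds a safe controller with preview at most $(1+\eta)p$ from every state that is winning with preview $p$ and disturbance margin $\epsilon$. The problem with $\eta=0$ is coNP-hard already for a switched planar integrator, and our doubly exponential dependence on $1/\eta$ is necessary under the exponential time hypothesis. For unlimited preview, we prove that safety with a positive margin is always certified by pairs of polytopes in the original state space.

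## I. Introduction

A vehicle that sees a slope coming can adjust its speed in advance, and may stay safe where no reactive controller can. A designer therefore needs to know which states are safe with a given preview, and how much preview a given state requires.

Liu and Ozay [1] formulated this problem for switched systems. They allow one announced switch at a time, compute the maximal winning set in the original state space, and ask how that set depends on the preview. When the window can contain many switches, or a disturbance that changes at every step, the known general method appends the window to the state. The number of modes then grows exponentially with the preview $p$, or the dimension grows linearly. Their later papers [2], [3] identify this cost as the obstacle to using long preview, and bound the loss incurred by discarding part of it.

We remove the exponential dependence on $p$ for convex systems whose uncertainty is entirely previewed. Let $W^p$ be the maximal winning set, and let $W^p_\epsilon$ be the set that remains winning under an additional unannounced disturbance of size $\epsilon$. For polytopic systems of fixed dimension and fixed $\eta>0$, we construct in polynomial time a projected polyhedron $\widehat W$ with
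$$W^p_\epsilon\subseteq\widehat W\subseteq W^{\lfloor(1+\eta)p\rfloor},$$
together with safe controllers. No controllability, stability or holding time assumption is needed. For a system of description length $s$, the running time is $(s/\epsilon)^{2^{O(1/\eta)}}$, whatever $p$ is. In dimension two, the exponential time hypothesis excludes $(s/\epsilon)^{2^{o(1/\eta)}}$.

The algorithm rests on an exact dual description of preview. A state is shown to be losing by a sequence of separating hyperplanes, whose normals we call costates. A costate can split whenever new information arrives, and by Carathéodory's theorem $n+1$ pieces suffice in dimension $n$. The pieces need to be followed jointly only while they share announced modes. If information arrives $k$ times per window, this involves at most $(n+1)^k$ costates, however long the window is.

The closest control results are the closed form for Brunovsky systems with box constraints in [2] and the convergence estimates in [3]. The implicit invariant sets of [4] gain tractability by restricting the form of the controller. For finite automata, deciding whether some lookahead suffices is EXPTIME-complete [5], and Zimmermann [6] approximates the minimal lookahead within a factor of two in exponential time. We borrow from that work the idea of announcing the future in blocks. Invariant sets indexed by a switching graph appear in [7], completeness up to a margin in [8], and polyhedral design on a fixed fan in [9]. Backward recursions on convex sets and their duals are classical in differential games [10], [11]. To our knowledge, the joint encoding of costates and the resulting complexity bounds are new.

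Section II states the problem. Section III proves the dual description, derives the algorithm and treats unlimited preview. Section IV proves the lower bound, Section V works out two examples, and Section VI concludes.

*Notation:* $\mathbb B=[-1,1]^n$, and $|\cdot|$ is the $\ell_1$ norm of a vector or array. Distances between states use $\|\cdot\|_\infty$. The support function of $V$ is $h_V$, with $h_\emptyset\equiv-\infty$. We write $V\ominus Z=\{x:x+Z\subseteq V\}$ and
$$[f]=\{x:\langle\lambda,x\rangle\le f(\lambda)\text{ for all }\lambda\}.$$
Homogeneous means positively homogeneous of degree one.

## II. Problem Setup

### A. Convex Systems with Preview

The environment chooses an infinite path $e_0e_1\ldots$ from an initial node $q_0$ in a finite directed graph $(Q,E)$. Parallel edges and loops are allowed. Every node is reachable from $q_0$ and has an outgoing edge. Each edge is a mode, with dynamics and safety constraint
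$$x^+=A_ex+B_eu+a_e,\qquad (x,u)\in\mathcal S_e.$$
The set $\mathcal S_e$ is nonempty, compact and convex. We scale the state so that $(x,u)\in\mathcal S_e$ implies $x\in\mathbb B$. The safe transitions form the compact convex set
$$R_e=\{(x,A_ex+B_eu+a_e):(x,u)\in\mathcal S_e\}.$$
The system is *polytopic* if all data are rational and each $\mathcal S_e$ is given by linear inequalities. Its description length in bits is then denoted by $s$.

Holding times are represented by chains of nodes. A previewed additive disturbance in a polytope is represented by one parallel edge per vertex. Using only vertices loses nothing: write each disturbance as the mean of a random vertex, independently over time, and apply the mean of the resulting inputs. Convexity preserves safety.

**Definition 1.** In the game with margin $\epsilon\ge0$, the environment displaces the state at time $t$ by $d_t\in\epsilon\mathbb B$. The controller must then choose $x_{t+1}$ with $(x_t+d_t,x_{t+1})\in R_{e_t}$. With preview $p\in\{0,1,\ldots,\infty\}$, its choice may depend on $x_0$, on $d_0,\ldots,d_t$ and on $e_0,\ldots,e_{t+p}$. The *maximal winning set* $W^p_\epsilon$ consists of the initial states from which some controller can continue forever, for all paths and displacements. We write $W^p=W^p_0$.

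### B. Problem Statement

**Problem 1.** Given a polytopic system, a rational state $x$, and $p,\epsilon,\eta$, accept if $x\in W^p_\epsilon$ and reject if $x\notin W^{\lfloor(1+\eta)p\rfloor}$.

An accepted state is thus safe for the given system, with no violation of its constraints. The margin only specifies which states must be accepted. The next lemma shows that a margin bounds the useful preview, and that a small margin costs little when the problem is robustly feasible.

**Lemma 1.**

(a) If $\epsilon>0$ and $2/\epsilon\le p<\infty$, then $W^\infty_\epsilon\subseteq W^p_{\epsilon-2/p}$.

(b) If $0<\epsilon\le\epsilon_0$, $p\le\infty$ and $W^p_{\epsilon_0}\ne\emptyset$, then every point of $W^p$ is within distance $2\epsilon/\epsilon_0$ of $W^p_\epsilon$.

All lemmas are proved in the appendix.

## III. Winning Set Computation without State Augmentation

### A. Block Preview and Dual Operators

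Fix integers $k,L\ge1$. In the *block game*, the controller knows $e_0,\ldots,e_{(j+k+1)L-1}$ at the times $jL\le t<(j+1)L$. Its maximal winning set satisfies
$$W^{kL}_\epsilon\subseteq W^{k,L}_\epsilon\subseteq W^{(k+1)L-1}_\epsilon. \tag{1}$$

Let $Q_\ell$ be the set of nodes reached from $q_0$ by paths of length congruent to $\ell$ modulo $L$. A *block* is a path of length $L$ starting in $Q_0$. A *window* $\mathbf w=w_1\cdots w_k$ consists of $k$ consecutive blocks, and it is *initial* if it starts at $q_0$. Define
$$\operatorname{Pre}_eV=\{x:(x,x')\in R_e\text{ for some }x'\in V\},\qquad
\operatorname{Pre}^\epsilon_eV=(\operatorname{Pre}_eV)\ominus\epsilon\mathbb B.$$
An operator indexed by a path is the composition of its edge operators, with the first edge outermost. A family $V(\mathbf w)$ is *$\epsilon$-invariant* if, for all consecutive blocks,
$$V(w_1\cdots w_k)\subseteq\operatorname{Pre}^\epsilon_{w_1}V(w_2\cdots w_{k+1}). \tag{2}$$

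**Lemma 2.** There is a largest $\epsilon$-invariant family $V^*$. Its members are compact convex subsets of $\mathbb B$, and $W^{k,L}_\epsilon$ is their intersection over the initial windows. If this intersection is nonempty, so is every member.

This family is the invariant set of the augmented system, and it can have exponentially many members. To compress it, put $N=n+1$. Let $Y_j$ be the space of arrays of vectors in $\mathbb R^n$ indexed by $\{1,\ldots,N\}^j$, so that $Y_0=\mathbb R^n$. For $M\in Y_{j+1}$, let $M^b\in Y_j$ be the slice with *first* index $b$. Let $SM\in Y_j$ be the sum over the *last* index.

For arrays, $(X,X')\in R_e$ means that each pair of corresponding entries lies in $R_e$. This also defines $\operatorname{Pre}_e$ on sets of arrays. Set
$$c_e(\Lambda,M)=\max_{(X,X')\in R_e}\big(\langle\Lambda,X\rangle-\langle M,X'\rangle\big).$$
For functions with values in $[-\infty,\infty)$, define
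$$
\begin{aligned}
(T_ef)(\Lambda)&=\inf_M\big(c_e(\Lambda,M)+f(M)\big), & T^\epsilon_ef&=T_ef-\epsilon|\cdot|,\\
(Cf)(\Lambda)&=\inf\{f(M):SM=\Lambda\}, & f^\oplus(M)&=\textstyle\sum_{b=1}^Nf(M^b).
\end{aligned}
$$
Thus $T_e$ moves all costates along a common edge, $C$ splits each costate, and $\oplus$ evaluates $N$ groups of costates separately.

These operations preserve order and homogeneity. Both $T^\epsilon_e$ and $C$ commute with infima. Since $c_e$ and $|\cdot|$ are sums over entries,
$$(T^\epsilon_ef)^\oplus=T^\epsilon_e(f^\oplus),\qquad (Cf)^\oplus=C(f^\oplus). \tag{3}$$
Also, $c_e(\cdot,M)$ is 1-Lipschitz for $|\cdot|$. Hence $T_ef$ is either identically $-\infty$, or real and 1-Lipschitz.

**Lemma 3.** Let $V$ be a compact convex set of arrays.

(a) $T_eh_V=h_{\operatorname{Pre}_eV}$. For $V\subset\mathbb R^n$, we have $h_{\operatorname{Pre}^\epsilon_eV}\le T^\epsilon_eh_V$.

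(b) If $V\subset Y_{j+1}$, then $Ch_V$ is the support function of $\{X\in Y_j:S^\top X\in V\}$.

(c) Let $f$ be linear on a polyhedral cone $\kappa$, and let $O_\kappa=\{X':\langle M,X'\rangle\le f(M)\text{ for all }M\in\kappa\}$. Then
$$\inf_{M\in\kappa}\big(c_e(\Lambda,M)+f(M)\big)=h_{\operatorname{Pre}_eO_\kappa}(\Lambda).$$

### B. An Exact Certificate

**Definition 2.** An *$\epsilon$-certificate* is a family of real homogeneous functions $F_q$ on $Y_{k-1}$, for $q\in Q_0$, such that
$$F_q\le C\,T^\epsilon_w\,F_{q'}^\oplus\qquad\text{for every block }w\text{ from }q\text{ to }q'. \tag{4}$$

The functions $F_q$ need not be convex. Let $\iota:Y_j\to Y_{j+1}$ place an array in the first slice and zeros in the others. Put $F^{[k]}_q=F_q^\oplus$ and $F_q^{[j]}=F_q^{[j+1]}\circ\iota$. Then $F_q^{[k-1]}=F_q$, and $F_q^{[0]}$ is a function on $\mathbb R^n$. For a window ending at $q'$, define
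$$J_{\mathbf w}=T_{w_1}(CT_{w_2})\cdots(CT_{w_k})F_{q'},\qquad V_F(\mathbf w)=[J_{\mathbf w}]. \tag{5}$$

**Theorem 1.** Consider a system as in Section II-A and any $k,L\ge1$.

(a) If $F$ is a $0$-certificate, then $V_F$ is a $0$-invariant family of nonempty sets, and $[F^{[0]}_{q_0}]\subseteq V_F(\mathbf w)$ for every initial window. In particular, $[F^{[0]}_{q_0}]\subseteq W^{k,L}_0$.

(b) If $\epsilon\ge0$ and $W^{k,L}_\epsilon\ne\emptyset$, there is a 1-Lipschitz $\epsilon$-certificate with $[F^{[0]}_{q_0}]=W^{k,L}_\epsilon$. For $\epsilon=0$, it also satisfies $V_F(\mathbf w)=V^*(\mathbf w)$ for every window.

*Proof.* (a) We have $c_e(\iota\Lambda,\iota M)=c_e(\Lambda,M)$, and $S\iota=\iota S$ on $Y_j$ for $j\ge1$. Restricting the infima in (4) to arrays in the range of $\iota$ therefore gives, by downward induction,
$$F_q^{[j-1]}\le CT_wF_{q'}^{[j]},\qquad 1\le j\le k.$$
Let $\mathbf w$ be a window from $q$ to $q'$, and put $H_{\mathbf w}=C(J_{\mathbf w}^\oplus)$. By (3) and the preceding inequalities,
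$$H_{\mathbf w}=(CT_{w_1})\cdots(CT_{w_k})F_{q'}^\oplus\ \ge\ F_q^{[0]}. \tag{6}$$
Thus $H_{\mathbf w}$ is real. So is $J_{\mathbf w}$, since
$$H_{\mathbf w}(\lambda)=\inf\Big\{\sum_{b=1}^{n+1}J_{\mathbf w}(\lambda_b):\sum_b\lambda_b=\lambda\Big\}.$$

The graph of $J_{\mathbf w}$ is a cone in $\mathbb R^{n+1}$. By Carathéodory's theorem, any finite sum of its points is a sum of at most $n+1$ of its points. Allowing more summands therefore does not change the infimum, and $H_{\mathbf w}$ is the largest sublinear function below $J_{\mathbf w}$. It follows that $V_F(\mathbf w)$ is nonempty and compact, with support function $H_{\mathbf w}$.

Now let $w_{k+1}$ lead from $q'$ to $q''$. Substituting (4) into (5) gives
$$H_{\mathbf w}\le J_{\mathbf w}\le T_{w_1}(CT_{w_2})\cdots(CT_{w_{k+1}})F_{q''}^\oplus=T_{w_1}H_{w_2\cdots w_{k+1}}.$$
By Lemma 3(a), this is (2) with $\epsilon=0$. The remaining claims follow from (6) and Lemma 2.

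(b) Let $h_{\mathbf w}$ be the support function of $V^*(\mathbf w)$. It is real and 1-Lipschitz by Lemma 2. We eliminate the blocks of the window one at a time, starting from the last. Define functions $f^j$ on $Y_{j-1}$, indexed by paths of $k-j$ blocks, by
$$f^1_{w_1\cdots w_{k-1}}=\min_{w_k}h_{w_1\cdots w_k},\qquad
f^{j+1}_{w_1\cdots w_{k-j-1}}=\min_{w_{k-j}}\big(f^j_{w_1\cdots w_{k-j}}\big)^\oplus.$$
Each minimum ranges over the blocks that extend the path, and a path of zero blocks is a node. All these functions are homogeneous and 1-Lipschitz. Set $F_q=f^k_q$.

We claim that, for $1\le j\le k$ and all consecutive blocks,
$$f^j_{w_1\cdots w_{k-j}}\le CT^\epsilon_{w_1}\big(f^j_{w_2\cdots w_{k-j+1}}\big)^\oplus. \tag{7}$$
Apply Lemma 3(a) to (2) and minimize over $w_{k+1}$. This yields
$$h_{\mathbf w}\le T^\epsilon_{w_1}f^1_{w_2\cdots w_k}. \tag{8}$$
Sublinearity gives $h_{\mathbf w}=C(h_{\mathbf w}^\oplus)$. Applying $\oplus$ and then $C$ to (8), and using $f^1_{w_1\cdots w_{k-1}}\le h_{\mathbf w}$, proves (7) for $j=1$.

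Suppose (7) holds for some $j<k$. The block $w_{k-j+1}$ occurs only in the function on the far right. Minimizing over it gives
$$f^j_{w_1\cdots w_{k-j}}\le CT^\epsilon_{w_1}f^{j+1}_{w_2\cdots w_{k-j}}. \tag{9}$$
Apply $\oplus$ and use (3). The left side then dominates $f^{j+1}_{w_1\cdots w_{k-j-1}}$, which proves (7) for $j+1$. For $j=k$, inequality (7) is (4).

Since $f^\oplus\circ\iota=f$ whenever $f(0)=0$, the function $F^{[0]}_{q_0}$ is the minimum of $h_{\mathbf w}$ over initial windows. Hence $[F^{[0]}_{q_0}]=W^{k,L}_\epsilon$.

Finally, let $\epsilon=0$. Inequality (8), followed by (9) for $j=1,\ldots,k-1$, gives $h_{\mathbf w}\le J_{\mathbf w}$. Thus $V^*(\mathbf w)\subseteq V_F(\mathbf w)$. Part (a) and the maximality of $V^*$ give equality. ∎

### C. The Approximation Scheme

Condition (4) still mentions every block, but it can be checked one edge at a time. Introduce real functions $\Psi_{q,\ell}$ on $Y_k$, for $0<\ell<L$ and $q\in Q_\ell$. For $q\in Q_0$, put $\Psi_{q,0}=F_q\circ S$ and $\Psi_{q,L}=F_q^\oplus$. The inequalities
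$$\Psi_{q,\ell}(\Lambda)\le c_e(\Lambda,M)+\Psi_{q',\ell+1}(M), \tag{10}$$
for all $0\le\ell<L$, $q\in Q_\ell$, edges $e:q\to q'$ and $\Lambda,M\in Y_k$, imply (4) with $\epsilon=0$. They are linear in the unknown functions, which we now discretize.

**Lemma 4.** Let $1/\delta$ be a positive integer. There is an explicit complete simplicial fan in $\mathbb R^d$, with at most $(2d/\delta)^d$ maximal cones, in which every coordinate subspace is a union of cones. For every homogeneous 2-Lipschitz function $f$, there is a function $\tilde f$, linear on each cone, with
$$f\le\tilde f\le f+4d\delta|\cdot|.$$

Take $F_q$ and the intermediate $\Psi_{q,\ell}$ to be linear on the cones of these fans. The unknowns are their values at the generators. The function $\Psi_{q,0}$ is then linear on preimages of cones under $S$, and $\Psi_{q,L}$ is linear on products of $N$ cones. These cones also have explicit generators, at which the function equals an unknown or zero.

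Let $\kappa$ and $\kappa'$ be such cones of linearity for $\Psi_{q,\ell}$ and $\Psi_{q',\ell+1}$. On $\kappa\times\kappa'$, inequality (10) reads
$$\inf_{\kappa\times\kappa'}\ \max_{(X,X')\in R_e}\Big(\langle\Lambda,X\rangle-\Psi_{q,\ell}(\Lambda)+\Psi_{q',\ell+1}(M)-\langle M,X'\rangle\Big)\ge0.$$
By the minimax theorem stated in the appendix, this holds exactly when there are arrays $X,X'$ with
$$(X,X')\in R_e,\qquad \Psi_{q,\ell}(\Lambda)\le\langle\Lambda,X\rangle,\qquad \langle M,X'\rangle\le\Psi_{q',\ell+1}(M) \tag{11}$$
for all generators $\Lambda$ of $\kappa$ and $M$ of $\kappa'$. For a polytopic system, (11) is a finite linear system, with the inputs as auxiliary variables.

**Algorithm 1.**

1. Set $\bar p=\min(p,4/\epsilon)$, $L=\lfloor\eta\bar p/2\rfloor+1$ and $k=\lceil\bar p/L\rceil$.
2. Set $D=n(n+1)^{2/\eta}$ and $\delta=\epsilon/(8D)$. Build the fans in $Y_{k-1}$ and $Y_k$.
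3. Impose (11), with separate auxiliary variables for every $\ell,e,\kappa,\kappa'$.
4. Impose $\langle\lambda,x\rangle\le F^{[0]}_{q_0}(\lambda)$ at the generators in the coordinate subspace $\iota^{k-1}Y_0$.
5. Return these constraints. Denote their projection onto $x$ by $\widehat W$.

**Theorem 2.** Let the system be polytopic, let $1\le p\le\infty$, and let $1/\epsilon$ and $1/\eta$ be positive integers. Algorithm 1 runs in time $\operatorname{poly}(s)(D/\epsilon)^{O(D)}$, and
$$W^p_\epsilon\subseteq\widehat W\subseteq W^{p'},\qquad p'=\lfloor(1+\eta)\min(p,4/\epsilon)\rfloor.$$
Every feasible solution gives a controller with preview $p'$ that is safe from its state $x$. This controller solves one linear program per block, with $\operatorname{poly}(s)(D/\epsilon)^{O(D)}$ variables and constraints.

*Proof.* The parameters satisfy
$$k\le2/\eta,\qquad kL\ge\bar p,\qquad (k+1)L-1\le\bar p+2(L-1)\le p'.$$
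Lemma 1(a) and (1) give $W^p_\epsilon\subseteq W^{k,L}_{\epsilon/2}$ and $W^{k,L}_0\subseteq W^{p'}$.

*Size.* All array spaces used have dimension at most $D$. There are $(D/\epsilon)^{O(D)}$ pairs of cones for each $\ell$ and $e$, and $L\le3/\epsilon$. Each pair contributes $N^k$ copies of $\mathcal S_e$ and $O(D)$ further constraints.

*Soundness.* A feasible solution gives a $0$-certificate with $x\in[F^{[0]}_{q_0}]$. By Theorem 1(a), $x\in W^{p'}$.

*Completeness.* Let $x\in W^p_\epsilon$. Theorem 1(b) provides a 1-Lipschitz $(\epsilon/2)$-certificate $F$ with $x\in[F^{[0]}_{q_0}]$. For $\ell=L-1,\ldots,1$ and $q\in Q_\ell$, define
$$\Psi_{q,\ell}=\min_{e:q\to q'}T_e^{\epsilon/2}\Psi_{q',\ell+1}.$$
This definition and (4) give
$$\Psi_{q,\ell}+\tfrac\epsilon2|\cdot|\le T_e\Psi_{q',\ell+1},\qquad 0\le\ell<L. \tag{12}$$
Every $q\in Q_\ell$ occurs at position $\ell$ of some block. If $\Psi_{q,\ell}$ were identically $-\infty$, then (12) would propagate this value back to one of the real functions $F_{q''}\circ S$. Thus the intermediate functions are real, homogeneous and 2-Lipschitz.

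Replace them and the $F_q$ by their approximations from Lemma 4. No function decreases. Each $\Psi_{q,\ell}$ with $\ell<L$ increases by at most $\frac\epsilon2|\cdot|$, where for $\ell=0$ we use $|S\Lambda|\le|\Lambda|$. By (12), the new functions satisfy (10). The set $[F^{[0]}_{q_0}]$ has not shrunk, so $x\in\widehat W$.

*Controller.* At the start of a block, the state lies in $V_F(w_1\cdots w_k)$ and $w_{k+1}$ is known. The controller chooses a safe trajectory along $w_1$ that ends in $V_F(w_2\cdots w_{k+1})$. Such a trajectory exists by Theorem 1(a). It remains to describe the sets $V_F(\mathbf w)$ by small linear systems.

In (5), split the innermost infimum over the cones $\kappa$ of $F_{q'}$. Apply Lemma 3(c) to the last edge, and parts (a) and (b) to the remaining operators. We obtain $J_{\mathbf w}=\min_\kappa h_{V_\kappa}$, and hence $V_F(\mathbf w)=\bigcap_\kappa V_\kappa$. Here $x\in V_\kappa$ means that there is a tree of safe trajectories from $x$ along $\mathbf w$ whose array of endpoints lies in $O_\kappa$. The tree branches $N$ ways at each of the $k-1$ inner block boundaries, because $S^\top$ repeats each entry $N$ times. It has at most $kLN^{k-1}$ transitions. One tree per cone gives the required linear program. ∎

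For fixed $n$ and $\eta$, linear programming therefore solves Problem 1 in time polynomial in $s$ and $1/\epsilon$.

The minimal preview can be approximated in the same way. Suppose $p^*\ge1$ is the least preview with $x\in W^{p^*}_\epsilon$. Testing $p=1,\ldots,4/\epsilon$ in order finds a safe controller with preview at most $(1+\eta)p^*$.

### D. Unlimited Preview and Invariant Pairs

With unlimited preview, costates never split. The certificate reduces to real homogeneous functions $\phi_q$ on $\mathbb R^n$, for $q\in Q$, satisfying
$$\phi_q(\lambda)\le c_e(\lambda,\mu)+\phi_{q'}(\mu)\qquad\text{for all }e:q\to q'\text{ and all }\lambda,\mu. \tag{13}$$
By Lemma 3(a), the *convex* solutions of (13) are the support functions of ordinary controlled invariant families. We show that unlimited preview amounts to dropping this convexity requirement. The role of nonconvex solutions resembles that of indefinite storage functions in linear quadratic theory [12]. Their geometric form uses formal differences of convex sets, known for polytopes as virtual polytopes [13].

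**Definition 3.** An *invariant pair* consists of nonempty compact convex sets $P_q,Z_q\subset\mathbb R^n$ with the following property. For every edge $e:q\to q'$ and all $y\in P_q$, $z'\in Z_{q'}$, there are $y'\in P_{q'}$ and $z\in Z_q$ with
$$(y-z,\ y'-z')\in R_e.$$

The part $y$ of the state is propagated forward in time, and the part $z$ backward. Taking every $Z_q=\{0\}$ recovers controlled invariance.

**Theorem 3.** Consider a system as in Section II-A.

(a) Every solution of (13) satisfies $[\phi_{q_0}]\subseteq W^\infty$. If $W^\infty\ne\emptyset$, some solution attains equality.

(b) Every invariant pair satisfies $P_{q_0}\ominus Z_{q_0}\subseteq W^\infty$.

(c) If $\epsilon>0$ and $W^\infty_\epsilon\ne\emptyset$, there is an invariant pair of polytopes with $W^\infty_\epsilon\subseteq P_{q_0}\ominus Z_{q_0}$. Moreover, for $p\ge2/\epsilon$, the Hausdorff distance between $W^p$ and $W^\infty$ is at most $4/(p\epsilon)$.

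*Proof.* Taking $\mu=0$ in (13) gives $\phi_q\le h_{\mathbb B}$. Hence $\phi_{q_0}\le T_wh_{\mathbb B}$ for every finite path $w$ from $q_0$. By Lemma 3(a), every $x\in[\phi_{q_0}]$ has a safe trajectory along each such path. Compactness gives one along each infinite path, so $x\in W^\infty$.

Conversely, suppose $W^\infty_\epsilon\ne\emptyset$, with $\epsilon\ge0$. For an infinite path $\sigma$ from any node, let $V(\sigma)\subseteq\mathbb B$ be the closed convex hull of the states that win with margin $\epsilon$ when $\sigma$ is known. It is nonempty because every node is reachable. Since $\operatorname{Pre}^\epsilon_eV(\sigma)$ is closed and convex, it contains $V(e\sigma)$. The functions
$$\phi_q=\inf_{\sigma\text{ from }q}h_{V(\sigma)}$$
are homogeneous and 1-Lipschitz. They satisfy $\phi_q\le T^\epsilon_e\phi_{q'}$ and $W^\infty_\epsilon\subseteq[\phi_{q_0}]$. Taking $\epsilon=0$ completes (a).

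Definition 3 is the inclusion
$$P_q\times(-Z_{q'})\subseteq R_e+\big(Z_q\times(-P_{q'})\big).$$
Comparing support functions at $(\lambda,-\mu)$ shows that it is equivalent to (13) for $\phi_q=h_{P_q}-h_{Z_q}$. Since $[h_P-h_Z]=P\ominus Z$, part (b) follows.

For (c), apply Lemma 4 to the functions constructed above, with $4n\delta\le\epsilon$. The approximations $\tilde\phi_q\ge\phi_q$ satisfy (13). Add to each a large multiple of $\sum_a|\langle a,\lambda\rangle|$, where $a$ ranges over normals to the walls of the fan. The result is convex across every wall, and hence convex. Both it and the added function are support functions of polytopes, and these form the required pair. Finally, Lemma 1(a) gives $W^\infty_{2/p}\subseteq W^p\subseteq W^\infty$, and Lemma 1(b) gives the distance bound. ∎

Liu and Ozay [1] conjectured that winning sets settle as the preview and holding times grow. For robustly feasible convex systems, Theorem 3 describes the limit in $p$ by inequalities in the original dimension. We do not claim that a finite preview attains it.

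## IV. A Matching Lower Bound

We now show that the factor $1+\eta$ in Theorem 2 is needed, and that its cost has the right form. The exponential time hypothesis (ETH) asserts that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$ [14]. We reduce from unweighted MAX-CUT, which is NP-complete [15].

**Theorem 4.** Problem 1 is coNP-hard for $n=2$, even when $p$ and $1/\epsilon$ are polynomially bounded in $s$ and $1/\eta=O(\log s)$. It is also coNP-hard for $\eta=0$, under the same bounds on $p$ and $1/\epsilon$. Under ETH, no algorithm solves it for $n=2$ in time $(s/\epsilon)^{2^{o(1/\eta)}}$.

*Proof.* We are given a graph with $v\ge2$ vertices and an integer $\nu$ no larger than its number of edges. The question is whether some cut has at least $\nu$ edges. Replace each edge by two opposite arcs. Add dummy arcs until the number of arcs is $m=2^r\ge v$, for the least possible $r$.

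*Step 1: functions on an interval.* Identify $x\in\mathbb R^2$ with the affine function on $I=[0,2m]$ whose endpoint values are the coordinates of $x$. Thus $\max_Ix=\max(x_1,x_2)$. All functions below are affine between consecutive integers. For such a function $g$, let $\operatorname{cav}g$ be its least concave majorant. If $g$ is concave, let $U[g]\subset\mathbb R^2$ be the convex hull of its affine pieces, so that $g=\min_{u\in U[g]}u$ pointwise.

For a vertex $j$, put $\chi_j(2l-1)=1$ if $j$ is the tail of arc $l$, and $\chi_j(2l-1)=-1$ if it is the head. Let $\chi_j$ vanish at all other integers, including those of dummy arcs. For $b\in\{0,1\}$, define
$$\psi_{j,b}(\lambda)=-\lambda^2+b\chi_j(\lambda)\qquad\text{at integers }\lambda.$$
The second differences are nonpositive, so $\psi_{j,b}$ is concave. For $\alpha\in\{0,1\}^v$, put $\chi_\alpha=\sum_j\alpha_j\chi_j$. This function takes values in $\{-1,0,1\}$ at odd integers. The number of values equal to $1$ is the size $\operatorname{cut}(\alpha)$ of the cut.

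For $0\le i\le r$, set
$$\Gamma_i=\{(2l-1)m/2^i:1\le l\le2^i\},\qquad K_i=10vm\,3^{r-i},\qquad \pi_i=-K_i\operatorname{dist}(\cdot,\Gamma_i).$$
Also set $\pi_{r+1}=-v\operatorname{dist}(\cdot,2\mathbb Z)$. By separating upward and downward changes of slope, write $\pi_i=b_i+g_i$ with $b_i$ convex and $g_i$ concave. All these functions have polynomially bounded values and descriptions.

*Step 2: an alternating game.* Starting from $x=0$, the environment announces $\alpha$. In rounds $i=0,\ldots,r+1$, it adds an affine piece $a_i$ of $b_i$, after which the controller adds $u_i\in U[g_i]$. Finally, the controller adds one point from each $U[\psi_{j,\alpha_j}]$. The controller seeks to minimize the final value of $\max_Ix$.

For concave $g$ and $G$, the minimax theorem gives
$$\min_{u\in U[g]}\max_I(x+u+G)=\max_I(x+g+G).$$
For affine $x$, we also have $\max_I(x+f)=\max_I(x+\operatorname{cav}f)$. By backward induction, the value before round $i$ is $\max_I(x+G_i)$, where
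$$G_{r+2}=\sum_j\psi_{j,\alpha_j},\qquad G_i=\operatorname{cav}(\pi_i+G_{i+1}).$$

Let $\omega$ interpolate $-v\lambda^2$ linearly between even integers. Then $\pi_{r+1}+G_{r+2}=\omega+\chi_\alpha$. Any concave majorant of this function also dominates $\omega$, since $\chi_\alpha$ vanishes at even integers. The function $\omega+\max(\chi_\alpha,0)$ is concave: its slope does not increase at odd integers, and it drops by at least $4v-2$ at even integers. Hence
$$G_{r+1}=\omega+\max(\chi_\alpha,0).$$

This function is $5vm$-Lipschitz. Taking a concave envelope on $I$ does not increase the Lipschitz constant. By induction, $G_{i+1}$ is $(K_i/2)$-Lipschitz for $0\le i\le r$.

Fix $1\le i\le r$, and let $\zeta$ be the affine function that agrees with $G_{i+1}$ at two adjacent points of $\Gamma_i$. By concavity, $G_{i+1}-\zeta\le0$ on all of $\Gamma_i$. This difference is $K_i$-Lipschitz, so $\pi_i+G_{i+1}\le\zeta$ on $I$. Therefore $G_i=\zeta$ between the two points.

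The points of $\Gamma_{i-1}$ are the midpoints of the disjoint consecutive pairs in $\Gamma_i$. The mean of $G_i$ on $\Gamma_{i-1}$ thus equals the mean of $G_{i+1}$ on $\Gamma_i$. Since $\Gamma_0=\{m\}$, the Lipschitz bound also gives $\max_IG_0=G_1(m)$. Finally, $\Gamma_r$ consists of the odd integers in $I$. Writing $\bar\omega$ for the mean of $\omega$ on them, we find that the value of the game is
$$\bar\omega+\frac1m\max_\alpha\operatorname{cut}(\alpha). \tag{14}$$

*Step 3: realizing the game by preview.* Put
$$\Delta=v+1,\qquad p=(r+2)\Delta,\qquad \eta=\frac1{2(r+2)},\qquad \theta=\bar\omega+\frac{\nu-1/2}{m}.$$
The switching graph is a chain with the following edges.

| Time | Edges |
|---|---|
| $i\Delta$, for $0\le i\le r+1$ | $x^+=x+u$ with $u\in U[g_i]$ |
| $(r+1)\Delta+j$, for $1\le j\le v$ | one for each $\alpha_j\in\{0,1\}$: $x^+=x+u$ with $u\in U[\psi_{j,\alpha_j}]$ |
| $p+i\Delta$, for $0\le i\le r+1$ | one for each piece $a_i$ of $b_i$: $x^+=x+a_i$ |
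| other times before $2p$ | $x^+=x$ |
| $2p$ | require $x_1,x_2\le\theta$, and set $x^+=0$ |

The chain ends in a loop with $x^+=0$. Every mode also requires $\|x\|_\infty\le\rho$. We choose an integer $\rho$, polynomial in $m$, that exceeds $|\theta|+1$ plus the sum over time of the largest possible increments. This constraint is never active in the plays considered below.

Consider any preview between $p$ and $p+\Delta-1$. When the controller chooses $u_i$, it knows $\alpha$ and $a_0,\ldots,a_i$, but no later piece. Since addition commutes, it is playing exactly the game of Step 2. This range of previews includes $\lfloor(1+\eta)p\rfloor$, because $\eta p=\Delta/2$.

If some cut has at least $\nu$ edges, then (14) exceeds $\theta$, and $0\notin W^{\lfloor(1+\eta)p\rfloor}$. Otherwise (14) is at most $\theta-1/(2m)$. The controller can then ignore displacements of size $1/(2m(2p+1))$ and still pass the final test. After scaling the state by $1/\rho$, we have $0\in W^p_\epsilon$ with $1/\epsilon=2m(2p+1)\rho$. This proves both hardness claims.

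In these instances $s/\epsilon=m^{O(1)}$ and $1/\eta=2\log_2m+4$. Running time $(s/\epsilon)^{2^{o(1/\eta)}}$ would solve MAX-CUT in time $2^{m^{o(1)}}$. Composing with a polynomial reduction from 3-SAT would contradict ETH. ∎

The construction also explains why we require the uncertainty to be previewed. Let each $a_i$ instead be an unannounced disturbance, acting just before $u_i$ and ranging over the convex hull of the pieces of $b_i$. The value is convex in $a_i$, so it remains (14) for every preview of at least $p$, including $\infty$. Unless P = NP, Theorem 2 therefore does not extend to arbitrary polytopic disturbances that are not previewed.

## V. Case Studies

### A. Speed Regulation

Let the speed error obey $x^+=x+u+a$, with $|x|\le1$ and $|u|\le\beta$. A flat step has $a=0$ and a hill has $a=\pm\gamma$, where $\gamma>\beta>0$. At least $H\ge1$ flat steps precede each hill. The nodes are $0,\ldots,H$, with $q_0=0$. Flat edges lead from $q$ to $\min(q+1,H)$, and the two hill edges lead from $H$ to $0$.

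Here $c_e(\lambda,\mu)=|\lambda-\mu|+\beta|\mu|-a\mu$. By symmetry and the linearity of (13), we may take $\phi_q=\rho_q|\cdot|$. The inequalities become
$$b\ge-1,\qquad \rho_q\le\min(1,b),$$
where $b=\rho_{q'}+\beta$ for a flat edge and $b=\rho_0+\beta-\gamma$ for the hills.

The hills force $\gamma\le\beta+2$, and summing around the cycle forces $\gamma\le(H+1)\beta$. Under these two conditions,
$$\rho_q=\min\{1,\ 1+(H-q+1)\beta-\gamma\}$$
is a solution with $\rho_0=1$. By Theorem 3, $W^\infty=[-1,1]$ if $\gamma\le\beta+\min(2,H\beta)$, and $W^\infty$ is empty otherwise.

When $\gamma>\beta+1$, every such solution has $\rho_H<0$, so no invariant family of nonempty intervals exists. The invariant pair instead uses $P_H=\{0\}$ and $Z_H=[\rho_H,-\rho_H]$. A newly announced hill can have the same sign as the current error, so safety requires $(p+1)\beta\ge\gamma-1$. The necessary preview can thus be arbitrarily long, while the certificate has one number per node.

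### B. An Irreversible Choice

Suppose the first step lets the controller move to any state in $[-1,1]$. The state is then frozen for as long as the environment wishes. The environment may finally require either $x=1$ or $x=-1$, after which the state is reset to $0$ forever.

A controller with unlimited preview chooses the correct sign, so $W^\infty=[-1,1]$. For every finite $p$, however, $W^p=\emptyset$. The convergence claim in Theorem 3(c) therefore fails without a positive margin.

## VI. Conclusions and Future Work

For convex systems with fully previewed uncertainty, the invariant sets under block preview have an exact dual encoding whose dimension is independent of the block length. For polytopic systems of fixed dimension, this gives a polynomial approximation scheme for the winning set and the minimal preview, up to a disturbance margin. Under ETH, its doubly exponential dependence on the preview accuracy is optimal.

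The exponent in Theorem 2 is large, and we have not tested the method numerically. Any solution of (10) is sound, however, including one found on a coarse fan. Adaptive fans and direct searches for small invariant pairs are natural next steps.

## Appendix

We use the following form of the minimax theorem [16]. Let $K$ and $Z$ be nonempty convex subsets of Euclidean spaces, with $K$ compact. If $g$ is continuous on $K\times Z$, concave in its first argument and convex in its second, then $\inf_Z\max_Kg=\max_K\inf_Zg$. The common value may be $-\infty$.

*Proof of Lemma 1.* (a) We average over horizons, in the spirit of averaging fixed horizon control [17]. Let $x_0\in W^\infty_\epsilon$. Along any path from $q_0$, define
$$V_t^0=\mathbb B,\qquad V_t^j=\operatorname{Pre}^\epsilon_{e_t}V_{t+1}^{j-1},\qquad K_t=\frac1p\sum_{j=0}^{p-1}V_t^j.$$
By induction on $j$, the set $V_t^j\subseteq\mathbb B$ contains every state that wins with margin $\epsilon$ along the known tail $e_te_{t+1}\ldots$. All these sets are therefore nonempty, and $x_0\in K_0$. Since $V_t^0\subseteq V_t^p+2\mathbb B$, convexity of $R_{e_t}$ gives
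$$K_t+(\epsilon-2/p)\mathbb B\subseteq\frac1p\sum_{j=1}^p(V_t^j+\epsilon\mathbb B)\subseteq\frac1p\sum_{j=1}^p\operatorname{Pre}_{e_t}V_{t+1}^{j-1}\subseteq\operatorname{Pre}_{e_t}K_{t+1}.$$
A controller with preview $p$ knows $K_{t+1}$ at time $t$, so it can keep $x_t\in K_t$ forever.

(b) Let $x\in W^p$, $y\in W^p_{\epsilon_0}$ and $\tau=\epsilon/\epsilon_0$. Run their controllers in parallel, giving the second the displacements $d_t/\tau$. Combining the inputs with weights $1-\tau$ and $\tau$ shows that $(1-\tau)x+\tau y\in W^p_\epsilon$. This point is within $2\tau$ of $x$. ∎

*Proof of Lemma 2.* Let $V^*(\mathbf w)$ be the set of states from which the controller wins the block game on all paths beginning with $\mathbf w$. No new mode is announced inside a block. Given $w_{k+1}$, a winning controller therefore steers along $w_1$ into $V^*(w_2\cdots w_{k+1})$, against all displacements. Thus $V^*$ satisfies (2). Conversely, any family satisfying (2) can be maintained forever, so it is contained in $V^*$.

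The operators $\operatorname{Pre}^\epsilon_e$ take values in subsets of $\mathbb B$ and preserve compact convex sets. The closed convex hulls of the sets $V^*(\mathbf w)$ therefore also satisfy (2). By maximality, they equal those sets.

The intersection formula holds because the first window is known at time zero. Finally, (2) transfers nonemptiness from a window to each of its shifts, and every window is reached by shifts from an initial one. ∎

*Proof of Lemma 3.* Parts (a) and (b) are immediate for $V=\emptyset$. Otherwise,
$$T_eh_V(\Lambda)=\inf_M\ \max_{(X,X')\in R_e,\ X''\in V}\big(\langle\Lambda,X\rangle+\langle M,X''-X'\rangle\big).$$
Exchange the infimum and the maximum. The inner infimum is $\langle\Lambda,X\rangle$ if $X'=X''$, and $-\infty$ otherwise. This proves the equality in (a). The inequality follows from $\operatorname{Pre}^\epsilon_eV+\epsilon\mathbb B\subseteq\operatorname{Pre}_eV$.

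For (b), the same exchange gives
$$Ch_V(\Lambda)=\max_{X'\in V}\ \inf_{SM=\Lambda}\langle M,X'\rangle.$$
The inner infimum is finite exactly when $X'$ is orthogonal to $\ker S$, that is, when $X'=S^\top X$ for some $X$. It then equals $\langle\Lambda,X\rangle$.

For (c), exchange the infimum over $\kappa$ with the maximum that defines $c_e$. The infimum of $f(M)-\langle M,X'\rangle$ over $\kappa$ is zero if $X'\in O_\kappa$, and $-\infty$ otherwise. ∎

*Proof of Lemma 4.* Divide the boundary of $[-1,1]^d$ into cubes of the grid $\delta\mathbb Z^d$. Triangulate each cube by ordering its local coordinates, and take the cones over the simplices. There are $2d(2/\delta)^{d-1}(d-1)!\le(2d/\delta)^d$ maximal cones. Coordinate subspaces are unions of cones because $0$ is a grid value.

Let $\hat f$ agree with $f$ at the grid vertices and be linear on each cone. Each simplex has $\ell_1$ diameter at most $d\delta$. The Lipschitz bound and homogeneity give $|\hat f-f|\le2d\delta\|\cdot\|_\infty$. The norm $\|\cdot\|_\infty$ is linear on each cone and is at most $|\cdot|$. Hence $\tilde f=\hat f+2d\delta\|\cdot\|_\infty$ has the required properties. ∎
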